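# A short proof of the accuracy theorem for likelihood based classification from positive and unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida, Washio, Ohshiro and Taniguchi introduced two classifiers that learn from positive and unlabeled data without class priors. Their accuracy theorem gives a condition under which the iterated likelihood estimate of the second classifier (EL-PUC) has a smaller mean square error than the kernel estimate of the first (NL-PUC). We prove this theorem with two displayed formulas and no lemmas. The reason is that, to first order in the mixing weight, only the first iteration matters. The proof gives a gain that is uniform in the number of iterations, and it accounts for the dependence of the iterates on the weight, which the original argument does not track.

**Keywords:** Classification from positive and unlabeled data, likelihood invariance, kernel density estimation, mean square error, combination of estimators

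## 1. Introduction

A sensor often responds to each class of objects in a stable way, although the class frequencies change between training and use. Labels may also be available for only a few objects of one class. Yoshida et al. [8] studied classification from positive and unlabeled data (PUC) in this situation and gave two theorems.

Their Theorem 1, the core principle of their method, says that the maximum likelihood label is found by comparing the positive density with the density of the unlabeled data. It amounts to one line of algebra.

The main mathematical work is in their Theorem 2. It says that, under an explicit condition, the unlabeled data can be used to improve the estimate of the positive density. The published proof bounds the bias by unrolling a recursion and summing a geometric series, and bounds the variance in a second lemma. It then combines the two bounds and differentiates the result in a mixing weight $r$.

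This paper makes the following contributions.

1. We prove Theorem 2 by expanding one square and letting $r\to0^+$. The two lemmas, the series, the differentiation and the cited error bounds for kernel estimates are all unnecessary.
2. The same proof shows that one interval of weights works for all numbers of iterations.
3. Separately from the proof, we settle at which $r$ the condition must hold, which the statement in [8] leaves implicit. Arbitrarily small values suffice, but a single value does not.

## 2. Problem setting

Samples lie in $\mathcal X\subseteq\mathbb R^d$ and have labels $Y\in\{P,N\}$. The training data are two independent, finite and nonempty i.i.d. samples: $D_P$ from $p(X|Y=P)$ and $D_U$ from $p_D(X)$. Test samples come from $p_M(X)$. The assumptions of [8] are as follows.

**Assumption 1.** All data sets have the same likelihoods $p(X|Y)$. Thus, for unknown $\pi_D,\pi_M\in(0,1)$,

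$$p_D(X)=\pi_D\,p(X|Y=P)+(1-\pi_D)\,p(X|Y=N),\tag{1}$$

and $p_M(X)$ is the same mixture with $\pi_M$ in place of $\pi_D$. □

**Assumption 2.** Both likelihoods are positive, with bounded continuous second derivatives. □

As in the analysis in [8], all estimates use a fixed kernel density $p_K(X|x)$, such as the Gaussian kernel. There the kernel is also required to be positive and to have bounded continuous second derivatives. We use only the consequence that

$$0<p_K(X|x)\leqslant C$$

for a constant $C$. To see the bound, write $p_K(X|x)=K(X-x)$, where $K$ is a density on $\mathbb R^d$ whose Hessian has norm at most $H$. Averaging $K(z+u)\geqslant K(z)+\nabla K(z)\cdot u-H/2$ over the unit ball, of volume $v$, gives $K(z)\leqslant 1/v+H/2$. Assumption 2 itself is not needed for either theorem.

## 3. Related work

Two lines of research bear on these theorems. The first concerns classification without class priors. Menon et al. showed that the balanced error can be optimized from corrupted labels, including positive and unlabeled data, without knowing the corruption parameters [6]. Charoenphakdee and Sugiyama expressed the Bayes classifier under a prior shift as a threshold on a density ratio [2], an approach continued in [7]. At test prior $1/2$, their rule is the rule of Theorem 1. We claim no novelty for that theorem, and our proof condenses the calculation in [8].

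The second concerns combinations of estimators. Bates and Granger minimized the mean square error of a weighted average of two forecasts [1], and Lavancier and Rochet developed the method for general estimators [5]. The cross moment that decides whether a small admixture helps is the basis of forecast encompassing tests [4]. Our expansion of the square is this classical idea. It does not apply as it stands, because in EL-PUC the second estimator itself depends on the weight through the whole iteration. Our addition is that this dependence disappears as the weight tends to zero, uniformly over the iterations.

Chen recently studied gains from a large auxiliary sample for a different weighted kernel estimator [3]. For Theorem 2 itself, we know of no earlier proof other than that in [8].

## 4. The classifiers and their theoretical analysis

### 4.1. Naive Likelihood PUC (NL-PUC)

The maximum likelihood rule labels $x$ positive exactly when $p(x|Y=P)\geqslant p(x|Y=N)$. The negative likelihood can be eliminated from this rule.

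**Theorem 1** ([8, Theorem 1]). For all $\pi_D,\pi_M\in(0,1)$ and every test sample $x$, the maximum likelihood label is $P$ if $p(x|Y=P)\geqslant p_D(x)$, and $N$ otherwise. □

*Proof.* By Eq. (1), $p(x|Y=P)-p_D(x)=(1-\pi_D)\{p(x|Y=P)-p(x|Y=N)\}$, and $1-\pi_D>0$. □

NL-PUC makes this comparison with the kernel estimates

$$f_1(X)=\frac1{|D_P|}\sum_{x\in D_P}p_K(X|x),\qquad \hat p_D(X)=\frac1{|D_U|}\sum_{x\in D_U}p_K(X|x).$$

### 4.2. Enhanced Likelihood PUC (EL-PUC)

Given $r\in(0,1)$, EL-PUC replaces $f_1$ by an iterate of

$$f_{j+1}(X)=(1-r)f_1(X)+r\,g_j(X),\qquad j\geqslant1,\tag{2}$$

where

$$g_j(X)=\sum_{x\in D_U}w_j(x)\,p_K(X|x),\qquad w_j(x)=\frac{f_j(x)/\hat p_D(x)}{\sum_{x'\in D_U}f_j(x')/\hat p_D(x')}.\tag{3}$$

In the notation of [8], $f_1$ is $\hat p_D(X|Y=P)$, $f_j$ is $\hat p^{(j)}(X|Y=P)$, and $g_j$ is $\tilde p^{(j)}(X|Y=P)$. Note that $f_1$ and $g_1$ do not depend on $r$.

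### 4.3. Theoretical accuracy of EL-PUC

Fix $X\in\mathcal X$ and put $\theta=p(X|Y=P)$. An estimate written without an argument is evaluated at $X$. Let $\mathrm E$ and $\mathrm V$ denote expectation and variance over the training data, and define

$$\mathrm B[f]=|\mathrm E[f-\theta]|,\qquad \mathrm{MSE}[f]=\mathrm E[(f-\theta)^2],$$

$$\Delta^{(j)}=|\mathrm E[g_j-f_j]|,\qquad \Delta_{sup}=\sup_{j\geqslant1}\Delta^{(j)}.$$

For $k\geqslant2$, the condition in [8, Eq. (9)] is

$$\mathrm B[f_1]\,\Delta_{sup}<\mathrm V[f_1]-\mathrm V[g_{k-1}]^{1/2}\,\mathrm V[f_1]^{1/2}.\tag{4}$$

It arises there from a derivative in the limit $r\to0^+$, and we read it in the same limit. Precisely, let $\gamma$ be the upper limit as $r\to0^+$ of the right side of Eq. (4) minus the left side. We say that Eq. (4) *holds as $r\to0^+$* if $\gamma>0$. This includes the case where $\Delta_{sup}$ and $\mathrm V[g_{k-1}]$ are treated as constants, as in [8], or are replaced by upper bounds independent of $r$. Section 5 treats the other possible readings.

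**Theorem 2** ([8, Theorem 2], with a uniform gain). If Eq. (4) holds as $r\to0^+$, then $\mathrm{MSE}[f_k]<\mathrm{MSE}[f_1]$ for some $r\in(0,1)$. In fact, there is $r_1\in(0,1)$ such that

$$\mathrm{MSE}[f_j]\leqslant\mathrm{MSE}[f_1]-\gamma r\qquad\text{for all } r\in(0,r_1)\text{ and } j\geqslant2.$$

□

*Proof.* Every estimate is a weighted average of kernels and so takes values in $(0,C]$. By Eq. (2), $|f_j(x)-f_1(x)|\leqslant rC$ for all $j$ and $x$. For given data, Eq. (3) expresses $g_j$ as one fixed continuous function of the finitely many positive numbers $f_j(x)$, $x\in D_U$. Hence $\sup_j|g_j-g_1|\to0$ as $r\to0^+$.

Square the identity $f_j-\theta=(f_1-\theta)+r(g_{j-1}-f_1)$ and take expectations. By bounded convergence, uniformly in $j\geqslant2$,

$$\begin{aligned}\frac{\mathrm{MSE}[f_j]-\mathrm{MSE}[f_1]}{2r}&=\mathrm E[(f_1-\theta)(g_{j-1}-f_1)]+\frac r2\,\mathrm E[(g_{j-1}-f_1)^2]\\&\xrightarrow[r\to0^+]{}\ c:=\mathrm E[(f_1-\theta)(g_1-f_1)].\end{aligned}\tag{5}$$

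By the Cauchy–Schwarz inequality,

$$\begin{aligned}c&=\mathrm E[f_1-\theta]\,\mathrm E[g_1-f_1]+\mathrm{Cov}[f_1,g_1]-\mathrm V[f_1]\\&\leqslant\mathrm B[f_1]\,\Delta^{(1)}+\mathrm V[g_1]^{1/2}\,\mathrm V[f_1]^{1/2}-\mathrm V[f_1]\ \leqslant\ -\gamma,\end{aligned}\tag{6}$$

where the last step uses $\Delta^{(1)}\leqslant\Delta_{sup}$ and $\mathrm V[g_{k-1}]\to\mathrm V[g_1]$. The quotient in Eq. (5) is therefore at most $-\gamma/2$ for all sufficiently small $r$ and all $j\geqslant2$. □

Since the proof controls $\sup_j|g_j-g_1|$, it also applies when $k\to\infty$ is taken first in the hypothesis and the conclusion. For the same reason, $j$ may be chosen from the data, as it is by the stopping rule of EL-PUC. Equation (5) also identifies the quantity that decides the comparison: small weights improve the estimate if $c<0$ and worsen it if $c>0$.

## 5. Discussion

The proof above is complete, and this section concerns only the scope of its hypothesis. Both $\Delta_{sup}$ and $\mathrm V[g_{k-1}]$ may vary with $r$. Thus Eq. (4) could hold for every $r$ with a margin that vanishes in the limit. The improvement persists in this borderline case.

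**Proposition 1.** If Eq. (4) holds along some sequence of weights tending to zero, then $\mathrm{MSE}[f_j]<\mathrm{MSE}[f_1]$ for all sufficiently small $r>0$ and all $j\geqslant2$. □

*Proof.* The hypothesis gives $\gamma\geqslant0$ and $\mathrm V[f_1]>0$. Equations (5) and (6) hold regardless of the sign of $\gamma$, so it suffices to show that the Cauchy–Schwarz inequality in Eq. (6) is strict. Equality would make $g_1$ almost surely an affine function of $f_1$, and hence independent of $D_U$.

Put $t=\mathrm E[f_1]$. Since $\mathrm V[f_1]>0$, the sets $\{x:p_K(X|x)<t\}$ and $\{x:p_K(X|x)>t\}$ both have positive probability under $p(x|Y=P)$, and hence under $p_D$ by Eq. (1). With positive probability all of $D_U$ lies in the first set, and then $g_1<t$. Independence would force $g_1<t$ almost surely. The second set likewise forces $g_1>t$ almost surely, a contradiction. □

The remaining reading asks for Eq. (4) at only one value of $r$. Under that reading the statement is false.

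**Proposition 2.** There is a problem satisfying Assumptions 1 and 2, with a Gaussian kernel and $k=10$, in which Eq. (4) holds at some $r_0\in(0,1)$ but $\mathrm{MSE}[f_{10}]>\mathrm{MSE}[f_1]$ for every $r\in(0,1)$. □

*Proof.* Take $\mathcal X=\mathbb R$, $X=1$ and $p_K(x'|x)=\varphi(x'-x)$, where $\varphi$ is the standard normal density. Put

$$\alpha=\frac{\varphi(2)+\varphi(4)}2,\quad \sigma=\frac{\varphi(2)-\varphi(4)}2,\quad A=\frac{\varphi(0)+\varphi(2)}2,\quad \rho=\frac{\varphi(0)-\varphi(2)}{2A}.$$

Then $0<\sigma<\alpha$, $1/9<\alpha/A<1/8$ and $0.75<\rho<0.77$. For $r\in[0,1]$, let $Q(r)$ be the right side of the first line of Eq. (5) with $j=10$. We need Eq. (4) at some $r_0\in(0,1)$, together with $Q>0$.

First consider an idealized problem with $D_P=\{3s\}$ for a fair random sign $s$, with $D_U=\{-1,1\}$, and with target value $\theta=\alpha$. Here $f_1(\pm1)=\alpha\pm s\sigma$, so $\mathrm B[f_1]=0$ and $\mathrm V[f_1]=\sigma^2$. Induction in Eqs (2) and (3) gives $w_j(\pm1)=(1\pm sz_j)/2$ and $g_j(\pm1)=A(1\pm s\rho z_j)$, where

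$$z_1=\frac\sigma\alpha,\qquad z_{j+1}=\frac{(1-r)\sigma+rA\rho z_j}{(1-r)\alpha+rA}>0.$$

With $\tau=\mathrm V[g_9]^{1/2}=A\rho z_9$, Eq. (4) becomes $\tau<\sigma$, and

$$Q(r)=\sigma(\tau-\sigma)+\frac r2\{(A-\alpha)^2+(\tau-\sigma)^2\}.$$

At $r=1$ we have $\tau/\sigma=\rho^9A/\alpha<9\cdot0.77^9<1$. By continuity, Eq. (4) holds at some $r_0\in(0,1)$.

For $r\leqslant1/3$, the recursion gives $z_9\geqslant\sigma/(\alpha+A/2)>8\sigma/(5A)$, so $\tau>\sigma$ and $Q(r)>0$. For $r\geqslant1/3$, the inequality $A-\alpha>7\sigma$ gives $Q(r)>-\sigma^2+49\sigma^2/6>0$. Thus the continuous function $Q$ has a positive minimum on $[0,1]$.

We now approximate this problem within the setting of Section 2. Let $|D_P|=1$ and $|D_U|=m\geqslant2$. Put $\pi_D=\delta=m^{-2}$, $\eta=\alpha\delta/\varphi(0)$ and $\varphi_\delta(x)=\varphi(x/\delta)/\delta$, and define

$$\begin{aligned}p(x|Y=P)&=\tfrac{1-\eta}2\{\varphi_\delta(x-3)+\varphi_\delta(x+3)\}+\eta\,\varphi_\delta(x-1),\\ p(x|Y=N)&=\tfrac12\{\varphi_\delta(x-1)+\varphi_\delta(x+1)\}.\end{aligned}$$

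Both assumptions hold, and $\theta\to\alpha$ as $m\to\infty$. With probability tending to one, the point of $D_P$ lies within $1/m$ of $\pm3$ and every point of $D_U$ lies within $1/m$ of $\pm1$. The sign $s$ of the point of $D_P$ is asymptotically fair, and the fraction of $D_U$ near $1$ tends to $1/2$ in probability.

Write $g_j$ as a ratio of two averages over $D_U$. All denominators stay bounded away from zero, since the kernel lies between $\varphi(8)$ and $\varphi(0)$ on $[-4,4]^2$. By induction on $j\leqslant10$, the differences between $f_j,g_j$ and their idealized versions therefore tend to zero in probability, uniformly on $[-4,4]$ and in $r\in[0,1]$.

All estimates are bounded by $\varphi(0)$. Hence $Q$, $\mathrm V[f_1]$ and $\mathrm V[g_9]$ converge uniformly in $r$ to their idealized values, and $\mathrm B[f_1]\Delta_{sup}\leqslant\mathrm B[f_1]\varphi(0)\to0$. Both required properties thus hold for large $m$. □

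## 6. Conclusion

The accuracy theorem for EL-PUC follows from one observation: as the mixing weight tends to zero, all the reweighted estimates approach the first one. The change in mean square error is then governed by a single cross moment, which the condition of Yoshida et al. makes negative. Their condition is sufficient when it holds at arbitrarily small weights, but not when it holds at just one.

Like the original theorem, these results concern one point $X$ and a fixed kernel. Bandwidths chosen from the data, and the effect of the improved estimate on the classification error, are not treated here.
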